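# Risk Tuning for Several Measures with One Linear Regression

Claude

*Autonomous unpublished manuscript*

In generalized linear regression, the slopes depend on the error measure only through its projected deviation measure. That decomposition is extended here, in sharp quantitative form, to several error measures at once. Suppose there are $n$ regressors and $p$ nondegenerate error measures, finite at the variable being approximated, and that the ratio of any two of the projected deviations varies by at most a factor $\Delta$ over the possible residuals. Then one slope vector, with a separate intercept for each measure, brings every error within the factor $N^{-1}\sum_{h=0}^{N-1}\Delta^{h/N}$ of its own minimum, where $N=\min\{p,n+1\}$. This factor is best possible for all $p$, $n$, and $\Delta$, even among mixed CVaR deviations. For quantile regression over an interval of levels, the best factor is $(1+\sqrt\Delta)/2$, with $\Delta$ the odds ratio of the end levels. For factor models with nonnegative weights and finite averse risk measures, estimates are obtained in which one set of loadings serves all the constraints.

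*Key words*: linear regression; error measures; deviation measures; factor models; conditional value-at-risk; simultaneous approximation; positive matrices

**1. Introduction.** When a random variable $Y$ is replaced in a model by an expression

$$\widehat Y=c_0+c_1X_1+\cdots+c_nX_n,$$

the coefficients can be chosen to suit the purpose of the model. Rockafellar, Uryasev, and Zabarankin [13] proposed minimizing $\mathcal E(Y-\widehat Y)$ for a general *measure of error* $\mathcal E$. Their error-shaping decomposition [13, Theorem 3.2] splits this problem in two. The slopes $c_1,\dots,c_n$ minimize a *measure of deviation* $\mathcal D$ projected from $\mathcal E$, and the intercept $c_0$ is then given by a *statistic* $\mathcal S$. In particular, error measures with the same deviation produce the same slopes.

The decomposition has since been carried over to convex error measures and nonlinear regression functions by Rockafellar and Uryasev [12], Rockafellar and Royset [11], and Grechuk et al. [4]. It remains a statement about one deviation measure at a time.

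Factor models show why more is wanted. There the return of each instrument is regressed on a few factors, and the risk of a portfolio is evaluated from the fitted returns. If the portfolio is subject to several risk constraints, the prescription in [13, §5] is to run a different regression for each. The same instrument then has several conflicting sets of factor loadings. How much must be given up to have only one?

Our aim is to answer this exactly. Take $p$ nondegenerate error measures, finite at $Y$, and suppose that the ratio of any two of their deviations varies by at most a factor $\Delta$ over the residuals. Adopting the slopes of one measure for all the others multiplies each error by at most $\Delta$, and factors arbitrarily near $\Delta$ do occur. We show that suitably chosen common slopes multiply each error by at most

$$\Lambda_N(\Delta)=\frac{1+\Delta^{1/N}+\cdots+\Delta^{(N-1)/N}}{N},\qquad N=\min\{p,n+1\},\tag{1.1}$$

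and that no smaller constant is valid. For $\Delta>1$ one has

$$\Lambda_N(\Delta)=\frac{\Delta-1}{N(\Delta^{1/N}-1)},$$

which increases with $N$ to $(\Delta-1)/\log\Delta$. The decomposition in [13] is the case $p=1$, and its conclusion that the slopes depend only on $\mathcal D$ corresponds to $\Delta=1$.

Common slopes with separate intercepts are familiar from composite quantile regression (Zou and Yuan [14]), where the concern is statistical efficiency. Comparing each objective with its own optimum is the relative robustness criterion of Kouvelis and Yu [8]. Solutions that are nearly optimal for many norms or convex costs at once have been studied by Azar et al. [1] and Goel and Meyerson [3]. We know of no earlier occurrence of the bound (1.1), or of the matrix inequality behind it.

The needed facts about error and deviation are collected in §2, and the matrix inequality is proved in §3. In §4 we establish the extended decomposition, its sharpness, a better bound for quantile regression, and a converse. Factor models are taken up in §5. There we also obtain a two-sided estimate which, even for one risk measure, improves that of [13, Theorem 5.2] by a factor of up to 2.

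All results concern the given probability space, which may be an empirical one. Sampling error is not treated.

**2. Measures of error, deviation, and distortion.** Random variables are elements of $\mathcal L^2(\Omega)$. We consider functionals from this space to $[0,\infty]$ that are lower semicontinuous, positively homogeneous, and subadditive.

Such a functional $\mathcal E$ is a *measure of error* if it is finite on constants and vanishes exactly at $0$. It is *nondegenerate* if $\mathcal E(X)\ge\delta|EX|$ for some $\delta>0$ and all $X$. Such a functional $\mathcal D$ is a *measure of deviation* if it vanishes exactly on the constants. Then $\mathcal D(X-C)=\mathcal D(X)$ for constants $C$. The *averse measure of risk* paired with $\mathcal D$ is $\mathcal R(X)=\mathcal D(X)-EX$.

We use two results of [13, Theorems 2.1 and 2.2]. First, for a nondegenerate $\mathcal E$, put

$$\mathcal D(X)=\inf_C\mathcal E(X-C),\qquad \mathcal S(X)=\operatorname*{arg\,min}_C\mathcal E(X-C).\tag{2.1}$$

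Then $\mathcal D$ is a deviation measure, finite exactly where $\mathcal E$ is finite, and at such $X$ the set $\mathcal S(X)$ is nonempty. Every deviation measure arises in this way, for instance from $\mathcal D(X)+|EX|$.

Second, for finitely many nondegenerate $\mathcal E_k$ and weights $\lambda_k>0$ with sum 1, the *mixture*

$$\mathcal E(X)=\inf\Big\{\sum_k\lambda_k\mathcal E_k(X-C_k)\ \Big|\ \sum_k\lambda_kC_k=0\Big\}\tag{2.2}$$

is a nondegenerate error measure projecting to $\sum_k\lambda_k\mathcal D_k$.

We say that $\mathcal D_1,\dots,\mathcal D_p$ have *distortion at most* $\Delta$ on a set $\mathcal Z\subset\mathcal L^2(\Omega)$, where $1\le\Delta<\infty$, if there are numbers $m_{kl}>0$ with

$$\mathcal D_k\le m_{kl}\mathcal D_l\ \text{ on }\mathcal Z,\qquad m_{kl}m_{lk}\le\Delta\qquad\text{for all }k,l.\tag{2.3}$$

The *distortion* is the least such $\Delta$, or $\infty$ if there is none. It is unaffected by rescaling the measures. It is finite on every finite-dimensional subspace on which the measures are finite.

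**EXAMPLE 2.1 (CVaR DEVIATIONS).** For $\gamma\in(0,1)$, let $o_\gamma=(1-\gamma)/\gamma$. The error measure of quantile regression (Koenker and Bassett [6]) is

$$\mathcal E_\gamma(X)=E[\max\{0,X\}]+o_\gamma E[\max\{0,-X\}].$$

By [13, Example 2.4], its statistic is the $\gamma$-quantile $q_\gamma(X)$, and it projects to the CVaR deviation

$$\mathcal D_\gamma(X)=EX-\frac1\gamma\int_0^\gamma q_t(X)\,dt.$$

Comparing the errors gives

$$\mathcal D_\gamma\le\max\{1,o_\gamma/o_{\gamma'}\}\,\mathcal D_{\gamma'}.\tag{2.4}$$

Thus levels in $[\alpha,\beta]$ have distortion at most $o_\alpha/o_\beta$. Convex combinations of CVaR deviations are called *mixed CVaR deviations*.

One compactness fact will be used repeatedly. For $c\in\mathbb R^n$, let

$$Z_0(c)=Y-[c_1X_1+\cdots+c_nX_n].$$

The centered residuals $Z_0(c)-EZ_0(c)$ form an affine subset of a finite-dimensional space of variables with mean 0. Any deviation measure has a positive lower bound on the unit sphere of that space, by lower semicontinuity. Its sublevel sets among the centered residuals are therefore compact.

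**3. A bound for positive matrices.** Running $p$ separate regressions and evaluating each fit by each deviation measure produces a positive matrix. We will need a convex combination of its columns with small entries. Two lemmas prepare for that.

Call a real square matrix $y$ *admissible* if

$$y_{ji}=-y_{ij}\quad\text{and}\quad |y_{ij}+y_{jk}+y_{ki}|\le\tfrac12\qquad\text{for all }i,j,k.$$

Adding a matrix of the form $(b_j-b_i)$ preserves admissibility. The first lemma rests on counting triples by means of vertex scores, a device that goes back to Kendall and Babington Smith [5].

**LEMMA 3.1 (BALANCED MATRICES).** *Let $y$ be admissible, and let $\rho$ be a probability vector with $\sum_jy_{ij}\rho_j=0$ for every $i$. Then for $L>0$,*

$$\sum_{i,j}\rho_i\rho_j\,e^{L(1/2+y_{ij})}\le\frac{e^L-1}{L}.$$

**PROOF.** Let $I,J,K$ be independent indices with distribution $\rho$, and put

$$V=y_{IJ},\qquad T=y_{IJ}+y_{JK}+y_{KI}.$$

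The hypothesis gives $E[T\mid I,J]=V$. Hence $|V|\le1/2$. The distribution of $V$ is symmetric, because $y$ is skew.

Fix $t\in[0,1/2]$. Let $g_{ij}$ be the sign of $y_{ij}$ when $|y_{ij}|>t$, and $0$ otherwise. Put $\delta=P\{g_{IJ}=1\}=P\{g_{IJ}=-1\}$. Since $T$ is invariant under cyclic permutations of $I,J,K$,

$$E[Vg_{IJ}]=E[Tg_{IJ}]=\tfrac13E[T(g_{IJ}+g_{JK}+g_{KI})]\le\tfrac16E|g_{IJ}+g_{JK}+g_{KI}|.\tag{3.1}$$

If three numbers in $\{-1,0,1\}$ include $a$ ones and $b$ minus ones, then $|a-b|\le a+b-ab$, because $a+b\le3$. Here $ab$ counts the pairs of opposite sign. By cyclic symmetry,

$$E|g_{IJ}+g_{JK}+g_{KI}|\le6\delta-3P\{g_{IJ}g_{KI}=-1\}.$$

The last event says that $g_{IJ}=g_{IK}\ne0$. Conditioning on $I$, we find that its probability is

$$E\big[P\{g_{IJ}=1\mid I\}^2+P\{g_{IJ}=-1\mid I\}^2\big]\ge2\delta^2.$$

So (3.1) yields $E[Vg_{IJ}]\le\delta-\delta^2$, and therefore

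$$E[\max\{0,|V|-t\}]=E[Vg_{IJ}]-2\delta t\le\delta(1-2t)-\delta^2\le(\tfrac12-t)^2.\tag{3.2}$$

The right side equals $E[\max\{0,|U|-t\}]$ for $U$ uniform on $[-1/2,1/2]$. For $|z|\le1/2$, Taylor's formula reads

$$\cosh(Lz)=1+L^2\int_0^{1/2}\cosh(Lt)\max\{0,|z|-t\}\,dt.$$

With (3.2) and the symmetry of $V$, this gives

$$Ee^{LV}=E\cosh(LV)\le E\cosh(LU)=\frac{e^{L/2}-e^{-L/2}}{L}.$$

Multiplying by $e^{L/2}$ finishes the proof. □

The next step removes the balance condition. The fixed point used for this is a logit equilibrium in the sense of McKelvey and Palfrey [9].

**LEMMA 3.2 (TOTAL WEIGHT).** *Let $y$ be admissible and $L>0$. If positive numbers $w_j$ and $x_j$ satisfy*

$$\sum_je^{L(1/2+y_{ij})}w_jx_j\ge(e^L-1)x_i\qquad\text{for every }i,\tag{3.3}$$

*then $\sum_jw_j\ge L$.*

**PROOF.** After adding $(\log x_j-\log x_i)/L$ to $y_{ij}$, we can suppose that every $x_j$ is 1.

For a probability vector $\rho$, let $a_i(\rho)=\sum_jy_{ij}\rho_j$. Map $\rho$ to the probability vector proportional to $(w_je^{-La_j(\rho)})_j$. This map is continuous, so by Brouwer's theorem it has a fixed point $\rho$. Writing $a_j=a_j(\rho)$, we have

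$$w_j=H\rho_je^{La_j}\qquad\text{for some }H>0.$$

Skewness gives $\sum_j\rho_ja_j=0$. By Jensen's inequality, both $\sum_j\rho_je^{La_j}$ and $\sum_j\rho_je^{-La_j}$ are at least 1. In particular, $\sum_jw_j\ge H$.

The admissible matrix $\tilde y_{ij}=y_{ij}-a_i+a_j$ satisfies $\sum_j\tilde y_{ij}\rho_j=0$. In terms of it, (3.3) becomes

$$(e^L-1)e^{-La_i}\le H\sum_j\rho_je^{L(1/2+\tilde y_{ij})}.$$

Average over $i$ with weights $\rho_i$ and apply Lemma 3.1. The result is $e^L-1\le H(e^L-1)/L$, so $H\ge L$. □

The hypothesis of the following theorem is a bound on the cross ratios used by Birkhoff [2] in the theory of positive matrices.

**THEOREM 3.1 (MIXING THE COLUMNS OF A POSITIVE MATRIX).** *Let $A$ be an $N\times N$ matrix with positive entries such that*

$$A_{ii}=1\quad\text{and}\quad A_{ik}A_{jl}\le\Delta A_{il}A_{jk}\qquad\text{for all }i,j,k,l.\tag{3.4}$$

*Then there is a probability vector $t$ with $\sum_jA_{ij}t_j\le\Lambda_N(\Delta)$ for every $i$.*

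**PROOF.** The case $\Delta=1$ follows by taking a limit, so let $\Delta>1$ and $L=\log\Delta$. We first prove that, for a vector $u\ge0$,

$$\sum_jA_{ij}u_j\ge\Delta-1\ \text{ for every }i\qquad\text{implies}\qquad\prod_j(1+u_j)\ge\Delta.\tag{3.5}$$

By passing to a principal submatrix, we can suppose that every $u_j$ is positive.

Put $d_{ij}=\log\max_k(A_{ik}/A_{jk})$. Then

$$A_{ij}\le e^{d_{ij}},\qquad d_{ij}+d_{ji}\le L,\qquad d_{ik}\le d_{ij}+d_{jk}.$$

Let $y_{ij}=(d_{ij}-d_{ji})/(2L)$. The first two relations give $A_{ij}\le e^{L(1/2+y_{ij})}$.

To see that $y$ is admissible, consider

$$F=d_{ij}+d_{jk}+d_{ki},\qquad B=d_{ji}+d_{kj}+d_{ik}.$$

We have $F+B\le3L$. The triangle inequality, applied to each term, gives $F\le2B$ and $B\le2F$. Hence $|F-B|\le(F+B)/3\le L$, as required.

Now split each index $i$ into $M$ copies $(i,a)$, $a=1,\dots,M$, and define

$$y'_{(i,a),(j,b)}=\begin{cases}y_{ij}&\text{if }i\ne j,\\ \tfrac12\operatorname{sign}(a-b)&\text{if }i=j.\end{cases}$$

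This matrix is admissible. Indeed, a triple with three different first indices has the same sum as in $y$, and every other triple has sum $0$ or $\pm1/2$. Set

$$z_j=(1+u_j)^{1/M},\qquad w_{(j,b)}=z_j-1,\qquad x_{(j,b)}=z_j^{\,b-1}.$$

Then

$$\sum_{b<a}w_{(j,b)}x_{(j,b)}=z_j^{\,a-1}-1,\qquad \sum_{b=1}^Mw_{(j,b)}x_{(j,b)}=u_j.$$

The quantity $\exp(L/2+Ly'_{(i,a),(j,b)})$ is always at least $A_{ij}$. When $j=i$ and $b<a$, it equals $\Delta=A_{ii}+(\Delta-1)$. Thus the left side of (3.3) for the index $(i,a)$ is at least

$$\sum_jA_{ij}u_j+(\Delta-1)(z_i^{\,a-1}-1)\ge(\Delta-1)x_{(i,a)}.$$

Lemma 3.2 gives $\sum_jM[(1+u_j)^{1/M}-1]\ge L$. Letting $M\to\infty$, we obtain (3.5).

Finally, let $v$ be the minimum of $\max_i\sum_jA_{ij}t_j$ over probability vectors $t$. By linear programming duality, some probability vector $s$ satisfies $\sum_is_iA_{ij}\ge v$ for every $j$. The transpose of $A$ also satisfies (3.4), so (3.5) applies to it with $u=(\Delta-1)s/v$. The inequality of arithmetic and geometric means yields

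$$1+\frac{\Delta-1}{Nv}\ge\Delta^{1/N},$$

which is $v\le\Lambda_N(\Delta)$. □

**4. Linear regression with shared slopes.** Let $\mathcal E_1,\dots,\mathcal E_p$ be nondegenerate error measures with $\mathcal E_k(Y)<\infty$, and let $\mathcal D_k$ and $\mathcal S_k$ be given by (2.1). The optimal value of the ordinary regression for $\mathcal E_k$ is

$$d_k=\min_{c_0,c}\mathcal E_k(Z_0(c)-c_0)=\min_c\mathcal D_k(Z_0(c)).$$

The minimum is attained, by the compactness noted in §2. If $Y$ is an affine combination of the $X_j$, one fit is exact for every measure. We set that case aside, so that $d_k>0$. The *shared regression* problem is

$$\mathcal{SR}(Y)\qquad\text{minimize }\ \max_k\frac{\mathcal E_k(Z_0(c)-c_{k0})}{d_k}\ \text{ over }c\in\mathbb R^n\text{ and }c_{10},\dots,c_{p0}\in\mathbb R.$$

Its optimal value $v\ge1$ is the price of insisting on common slopes.

**THEOREM 4.1 (ERROR-SHAPING DECOMPOSITION WITH SHARED SLOPES).** *In this setting, suppose that $\mathcal D_1,\dots,\mathcal D_p$ have distortion at most $\Delta$ on the set of residuals $Z_0(c)$, and let $N=\min\{p,n+1\}$.*

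(a) *Problem $\mathcal{SR}(Y)$ has solutions. Their slope vectors $\bar c$ are exactly the minimizers of $\max_k\mathcal D_k(Z_0(c))/d_k$. Any such $\bar c$ is completed to a solution by choosing $\bar c_{k0}\in\mathcal S_k(Z_0(\bar c))$. This condition on $\bar c_{k0}$ is necessary for each $k$ that attains the maximum.*

(b) *For these slopes and intercepts,*

$$\mathcal E_k(Z_0(\bar c)-\bar c_{k0})=\mathcal D_k(Z_0(\bar c))\le\Lambda_N(\Delta)\,d_k\qquad\text{for }k=1,\dots,p.\tag{4.1}$$

(c) *There is a mixture (2.2) of at most $n+1$ of the $\mathcal E_k$, with weights depending on the data, such that every such $\bar c$ is an optimal slope vector in the ordinary regression for that mixture.*

**PROOF.** Put $\varphi_k(c)=\mathcal D_k(Z_0(c))/d_k$. These functions are convex and lower semicontinuous. By (2.3), they have a common effective domain $G$, which contains $0$. Their maximum attains its minimum, by the compactness in §2. Each intercept enters only one term of $\mathcal{SR}(Y)$, so (a) follows from (2.1).

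For (b), take any $N$ of the measures, and number them $1,\dots,N$ for convenience. Let $c^l$ minimize $\varphi_l$, and put $A_{kl}=\varphi_k(c^l)$. This matrix is finite and positive, with unit diagonal. By (2.3),

$$\mathcal D_i(Z_0(c^k))\,\mathcal D_j(Z_0(c^l))\le m_{ij}m_{ji}\,\mathcal D_j(Z_0(c^k))\,\mathcal D_i(Z_0(c^l)),$$

so $A$ satisfies (3.4). With $t$ from Theorem 3.1, convexity gives

$$\varphi_k\Big(\sum_lt_lc^l\Big)\le\sum_lA_{kl}t_l\le\Lambda_N(\Delta)\qquad\text{for }k=1,\dots,N.\tag{4.2}$$

Thus any $N$ of the convex sets $\{c\mid\varphi_k(c)\le\Lambda_N(\Delta)\}$ have a common point. If $N=p$, that is all of them. If $N=n+1$, we invoke Helly's theorem: finitely many convex sets in $\mathbb R^n$ intersect if every $n+1$ of them do (Rockafellar [10, Theorem 21.6]). In either case $v\le\Lambda_N(\Delta)$, which proves (b).

For (c), observe that the convex sets $\{c\mid\varphi_k(c)<v\}$ have no common point. By Helly's theorem, the same holds for a subfamily indexed by a set $K$ with at most $n+1$ elements. The set

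$$\{z\in\mathbb R^K\mid\text{for some }c\in G,\ z_k>\varphi_k(c)\text{ for all }k\in K\}$$

is nonempty, open, convex, and stable under increasing coordinates. It omits $(v,\dots,v)$. Separation gives a probability vector $s$ with $\sum_{k\in K}s_k\varphi_k\ge v$ on $G$. At $\bar c$ this sum is at most $v$, so $\bar c$ minimizes it. Discard the zero weights and take $\lambda_k$ proportional to $s_k/d_k$. Then $\bar c$ minimizes the deviation projected from (2.2), and is therefore an optimal slope vector for that error measure. □

The substance of the theorem is (b). The argument for (4.2) is constructive: $p$ ordinary regressions and one linear program produce slopes meeting the bound $\Lambda_p(\Delta)$.

That argument uses only convexity, (2.3), and the existence of positive attained minima $d_k$. Under those conditions, the bound $\Lambda_p(\Delta)$ also holds for the convex error measures of [4, 12], and for any convex class of regression functions that is closed under adding constants.

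We show next that nothing in (4.1) can be spared.

**THEOREM 4.2 (SHARPNESS).** *Let $p\ge2$, $n\ge1$, $\Delta\ge1$, and $N=\min\{p,n+1\}$. There is a problem $\mathcal{SR}(Y)$ on a finite probability space, with finite symmetric deviation measures of distortion at most $\Delta$ on all of $\mathcal L^2(\Omega)$, in which $v=\Lambda_N(\Delta)$. With mixed CVaR deviations of distortion at most $\Delta$, the value $v$ can be made arbitrarily close to $\Lambda_N(\Delta)$.*

**PROOF.** Since measures and regressors can be repeated, it suffices to use $N$ measures and $N-1$ regressors. For $k,l=1,\dots,N$, let

$$M_{kl}=\Delta^{[(l-k)\bmod N]/N}.$$

The entries lie in $[1,\Delta]$, the diagonal entries are 1, and every column has average $\Lambda_N(\Delta)$. For $k\ne k'$, the ratio $M_{kl}/M_{k'l}$ takes values in a pair of numbers with quotient $\Delta$. Hence deviation measures of the form

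$$\mathcal D_k=\sum_lM_{kl}\mathcal B_l,\qquad\mathcal B_l\ge0,$$

have distortion at most $\Delta$.

We will choose the functionals $\mathcal B_l$ and variables $W_1,\dots,W_N$ so that

$$\Big|\mathcal B_l\Big(\sum_ht_hW_h\Big)-|t_l|\Big|\le\eta\sum_h|t_h|\qquad\text{for all }t\in\mathbb R^N,\tag{4.3}$$

with $0\le\eta<1/N$. Take $Y=W_N$ and $X_j=W_N-W_j$ for $j<N$. The residuals are then the variables $\sum_ht_hW_h$ with $\sum_ht_h=1$. For every residual $Z$,

$$\frac1N\sum_k\mathcal D_k(Z)=\Lambda_N(\Delta)\sum_l\mathcal B_l(Z)\ge\Lambda_N(\Delta)(1-N\eta).$$

On the other hand, $d_k\le\mathcal D_k(W_k)\le1+N\Delta\eta$. Therefore

$$v\ge\Lambda_N(\Delta)\,\frac{1-N\eta}{1+N\Delta\eta}.$$

For the first assertion, let $\Omega=\{\omega_0,\dots,\omega_N\}$ with equal probabilities. Take $\mathcal B_l(X)=|X(\omega_l)-X(\omega_0)|$, and let $W_h$ be the indicator of $\omega_h$. The $\mathcal D_k$ are finite symmetric deviation measures, and (4.3) holds with $\eta=0$.

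For the second, let $0<\varepsilon<1/3$ and $\alpha_h=\varepsilon^h$. Let $W_h$ take the values $\pm\alpha_h^{-1/2}$ with probability $\alpha_h$ each, and be 0 otherwise. Take $\mathcal B_l=\sqrt{\alpha_l}\,\mathcal D_{\alpha_l}$, in the notation of Example 2.1. Then

$$\mathcal B_l(\pm W_h)=\frac{\min\{\alpha_l,\alpha_h\}}{\sqrt{\alpha_l\alpha_h}}=\varepsilon^{|l-h|/2}.$$

Subadditivity gives (4.3) with $\eta=\sqrt\varepsilon$, which can be made as small as desired. Each $\mathcal D_k$ is a positive multiple of a mixed CVaR deviation, and rescaling changes neither $v$ nor the distortion. □

Unmixed CVaR deviations are better behaved. However many levels are involved, the worst case is already realized by two.

**THEOREM 4.3 (ONE SLOPE VECTOR FOR AN INTERVAL OF QUANTILES).** *Let $0<\alpha<\beta<1$ and $\Delta=\beta(1-\alpha)/[\alpha(1-\beta)]$. For any $Y,X_1,\dots,X_n\in\mathcal L^2(\Omega)$, there exists $\bar c$ with*

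$$\mathcal D_\gamma(Z_0(\bar c))\le\frac{1+\sqrt\Delta}{2}\,\min_c\mathcal D_\gamma(Z_0(c))\qquad\text{for every }\gamma\in[\alpha,\beta].$$

*The constant cannot be lowered, even for one regressor and the two levels $\alpha,\beta$.*

**PROOF.** We can suppose that no residual is constant. By the compactness in §2, it is enough to treat finitely many levels $\gamma_k$.

The numbers $\theta_k=\log o_{\gamma_k}$ lie in an interval of length $L=\log\Delta$. Form the matrix $A$ as in the proof of Theorem 4.1, using all these levels, and put $x_k=d_ke^{-\theta_k/2}$. By (2.4),

$$A_{kl}\le e^{\max\{0,\theta_k-\theta_l\}}\,\frac{d_l}{d_k}=e^{|\theta_k-\theta_l|/2}\,\frac{x_l}{x_k}.$$

Let $v'$ be the minimum of $\max_k\sum_lA_{kl}t_l$ over probability vectors $t$. Choose a probability vector $s$ with $\sum_ks_kA_{kl}\ge v'$ for all $l$. With $H=\sum_ks_k/x_k$ and $\rho_k=s_k/(Hx_k)$, we get

$$\frac{v'}{x_l}\le H\sum_k\rho_ke^{|\theta_k-\theta_l|/2}.$$

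Average this with weights $\rho_l$. Since $\sum_l\rho_l/x_l=H^{-1}\sum_ls_l/x_l^2\ge H$, it follows that

$$v'\le Ee^{|\Theta-\Theta'|/2},$$

where $\Theta,\Theta'$ are independent and equal $\theta_k$ with probability $\rho_k$.

If $\Phi$ is their distribution function, then $E|\Theta-\Theta'|=\int2\Phi(1-\Phi)\le L/2$. Convexity gives $e^{z/2}\le1+(\sqrt\Delta-1)z/L$ on $[0,L]$. Hence $v'\le(1+\sqrt\Delta)/2$, and the slopes are obtained as in (4.2).

For sharpness, take disjoint events $B,B'$ of probability $\varepsilon>0$ each, with $2\varepsilon\le\min\{\alpha,1-\beta\}$. Let

$$o=\sqrt{o_\alpha o_\beta},\qquad U=\frac{1_B}{\varepsilon},\qquad W=-\frac{1_{B'}}{\varepsilon o},\qquad Y=U,\qquad X_1=U-W.$$

Every residual $(1-c)U+cW$ has 0 as a quantile at both levels, so its deviations equal its errors. A value of $c$ outside $[0,1]$ is worse, at both levels, than the nearer endpoint. On $[0,1]$, the two deviations are $1-c+c\sqrt\Delta$ and $1-c+c/\sqrt\Delta$. After division by their minima, $1$ and $1/\sqrt\Delta$, they add up to $1+\sqrt\Delta$. □

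**EXAMPLE 4.1 (CVaR LEVELS FROM 1% TO 5%).** Here $\Delta=99/19\approx5.21$. One slope vector serves every level in the interval within a factor below $1.65$. By contrast, the slopes of the 5% quantile regression can be off by a factor arbitrarily near $\Delta$ at the 1% level.

**DETAIL.** In the last construction, take $o$ slightly greater than $o_\beta$. The regression at level $\beta$ then selects $c=1$, where the deviation at level $\alpha$ is $o_\alpha/o$. The minimum at level $\alpha$ is 1. □

Theorem 4.2 concerns the worst choice of measures. The following converse applies to a given pair. Its first part is an asymmetric counterpart of the fact that best approximation from lines determines a norm up to scale (Koldobsky [7]).

**THEOREM 4.4 (THE PRICE FOR A GIVEN PAIR).** *Suppose $\Omega$ has three disjoint events of positive probability. Let $\mathcal D_1,\mathcal D_2$ be finite deviation measures with distortion $\Delta\in[1,\infty]$ on $\mathcal L^2(\Omega)$. Let $v^*$ be the supremum of $v$ over all problems with one regressor.*

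(a) *One has $v^*=1$ if and only if $\mathcal D_1$ and $\mathcal D_2$ are proportional.*

(b) *If $\mathcal D_k(-X)\le\kappa\mathcal D_k(X)$ for both $k$ and all $X$, where $\kappa<\infty$, then*

$$\frac{\sqrt\Delta-\kappa}{2}\le v^*\le\frac{\sqrt\Delta+1}{2}.$$

**PROOF.** Proportionality obviously gives $v^*=1$. Conversely, suppose $v^*=1$, and fix a two-dimensional subspace $\Pi$ of variables with mean 0. Let $h_k$ be the support function of $\{X\in\Pi\mid\mathcal D_k(X)\le1\}$.

For a nonzero linear functional $\xi$ on $\Pi$, the line $\{\xi=1\}$ is the residual set of a problem with one regressor. The minimum of $\mathcal D_k$ on it is $1/h_k(\xi)$, and by assumption there is a common minimizer $Z$. Then $h_k(\xi)Z\in\partial h_k(\xi)$. Wherever both support functions are differentiable, we therefore have

$$\nabla\log h_1(\xi)=Z=\nabla\log h_2(\xi).$$

The locally Lipschitz function $\log(h_1/h_2)$ thus has zero gradient almost everywhere in the punctured plane, and is constant. So $\mathcal D_1/\mathcal D_2$ is constant on $\Pi\setminus\{0\}$. Any two nonconstant variables, once centered, lie in such a plane. This proves (a).

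The upper bound in (b) comes from Theorem 4.1. For the lower bound, we can suppose $\Delta>\kappa^2$. Choose nonconstant $U,W$ for which

$$\Delta'=\frac{\mathcal D_1(W)\,\mathcal D_2(U)}{\mathcal D_1(U)\,\mathcal D_2(W)}>\kappa^2.$$

The supremum of such values $\Delta'$ is $\Delta$. Rescale $W$ so that $\mathcal D_1(W)=\sqrt{\Delta'}\,\mathcal D_1(U)$, and consequently $\mathcal D_2(U)=\sqrt{\Delta'}\,\mathcal D_2(W)$.

Take $Y=U$ and $X_1=U-W$, so that $Z=Z_0(c)=(1-c)U+cW$. For $c\in[0,1]$, subadditivity gives

$$\frac{\mathcal D_1(Z)}{\mathcal D_1(U)}\ge c\sqrt{\Delta'}-(1-c)\kappa,\qquad\frac{\mathcal D_2(Z)}{\mathcal D_2(W)}\ge(1-c)\sqrt{\Delta'}-c\kappa.$$

For $c>1$, the first ratio is at least $c\sqrt{\Delta'}-(c-1)\ge\sqrt{\Delta'}$. For $c<0$, the second is at least $\sqrt{\Delta'}$ in the same way. Thus one of the ratios is always at least $(\sqrt{\Delta'}-\kappa)/2>0$, and in particular no residual is constant. Since $d_1\le\mathcal D_1(U)$ and $d_2\le\mathcal D_2(W)$, we obtain $v\ge(\sqrt{\Delta'}-\kappa)/2$. □

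For symmetric measures, the distortion therefore determines the worst price to within an additive 1. On an atomless space, standard deviation and a CVaR deviation have infinite distortion, as indicators of rare events show. No constant factor then reconciles least squares with quantile regression for all data.

**5. Application to factor models with several risk constraints.** Let $r_1,\dots,r_m$ be returns, to be approximated by affine combinations of factors $F_1,\dots,F_n$. Let $\mathcal R_1,\dots,\mathcal R_p$ be finite averse risk measures, paired with deviation measures $\mathcal D_k$. Define

$$\widehat{\mathcal D}_k(X)=\tfrac12[\mathcal D_k(X)+\mathcal D_k(-X)]=\tfrac12[\mathcal R_k(X)+\mathcal R_k(-X)].$$

Writing $Z_i(c)=r_i-\sum_jc_jF_j$, we put

$$a_{ik}=\min_c\mathcal D_k(Z_i(c)),\qquad\hat a_{ik}=\min_c\widehat{\mathcal D}_k(Z_i(c)).$$

We allow the portfolio to be held alongside an arbitrary further position $W$, which is not approximated. The estimates of [13, §5] correspond to $W=0$.

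**THEOREM 5.1 (APPROXIMATION ESTIMATES WITH COMMON LOADINGS).** *Suppose the $\mathcal D_k$ have distortion at most $\Delta$ on the span of the returns and factors. Let $\Lambda=\Lambda_N(\Delta)$ with $N=\min\{p,n+1\}$.*

(a) *There are approximations $\hat r_i$, the same for every $k$, such that for all $k$, $x\in\mathbb R^m_+$, and $W\in\mathcal L^2(\Omega)$,*

$$\mathcal D_k\Big(W+\sum_ix_ir_i\Big)-\mathcal D_k\Big(W+\sum_ix_i\hat r_i\Big)\le\Lambda\sum_ia_{ik}x_i.$$

(b) *There are approximations $\hat r_{ik}$, depending on $k$ only through their intercepts, such that for all such $k$, $x$, and $W$,*

$$\Big|\mathcal R_k\Big(W+\sum_ix_ir_i\Big)-\mathcal R_k\Big(W+\sum_ix_i\hat r_{ik}\Big)\Big|\le\Lambda\sum_i\hat a_{ik}x_i.$$

(c) *When $p=1$, no choice of approximations gives either estimate, for all $x$ and $W$, with a smaller coefficient of any $x_i$. For every $p\ge2$, $n\ge1$, and $\Delta\ge1$, there is an instance in which $\Lambda$ cannot be lowered in either estimate.*

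**PROOF.** A return that is an affine combination of the factors is represented exactly. To each other return we apply Theorem 4.1. This gives (a), because subadditivity bounds its left side by $\sum_ix_i\mathcal D_k(r_i-\hat r_i)$.

The comparisons (2.3) hold for both $X$ and $-X$ in the span, so they pass to the $\widehat{\mathcal D}_k$. Theorem 4.1 therefore also gives loadings whose residuals $Z_i$ satisfy

$$\widehat{\mathcal D}_k(Z_i)\le\Lambda\hat a_{ik}\qquad\text{for all }k.\tag{5.1}$$

For an intercept $C$, we have

$$\mathcal R_k(Z_i-C)=\mathcal R_k(Z_i)+C,\qquad\mathcal R_k(C-Z_i)=\mathcal R_k(-Z_i)-C.\tag{5.2}$$

The choice $C=[\mathcal R_k(-Z_i)-\mathcal R_k(Z_i)]/2$ makes both expressions equal to $\widehat{\mathcal D}_k(Z_i)$. Subadditivity in both directions yields (b).

For (c), consider arbitrary approximations, and let $x$ be the $i$th unit vector. Taking $W=-\hat r_i$ shows that any valid coefficient of $x_i$ in (a) is at least $\mathcal D_k(r_i-\hat r_i)$. Taking $W=-\hat r_{ik}$ and $W=-r_i$ shows that any valid coefficient in (b) is at least each of the two expressions in (5.2). It is therefore at least their average, $\widehat{\mathcal D}_k(r_i-\hat r_{ik})$. This settles $p=1$. For $p\ge2$, use the symmetric instance of Theorem 4.2 with $m=1$. □

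Part (b) gives an improvement already for one risk measure. The two-sided estimate in [13, Theorem 5.2] has coefficients

$$\bar a_i=\min_c\max\{\mathcal D(Z_i(c)),\mathcal D(-Z_i(c))\},$$

and $\bar a_i/2\le\hat a_i\le\bar a_i$. For $\mathcal D_\alpha$ with $\alpha<1/2$, no factors, and $r_i=-1_B$ with $0<P(B)\le\alpha$, Example 2.1 gives $\hat a_i/\bar a_i=1/[2(1-\alpha)]$. This tends to $1/2$ as $\alpha\to0$.

A different choice of intercepts turns the same loadings into a safe approximation of a system of constraints.

**COROLLARY 5.1 (SAFEGUARDING ALL CONSTRAINTS WITH ONE SET OF LOADINGS).** *Under the assumptions of Theorem 5.1, use the loadings of part (b) with the intercepts $-\mathcal R_k(Z_i)$, and denote the resulting approximations by $\tilde r_{ik}$. For given bounds $b_k$, let*

$$S=\Big\{x\in\mathbb R^m_+\ \Big|\ \mathcal R_k\Big(\sum_ix_ir_i\Big)\le b_k\text{ for all }k\Big\},$$

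*and define $\widetilde S$ likewise with $\tilde r_{ik}$ in place of $r_i$. Then $\widetilde S\subset S$. Moreover, $\widetilde S$ contains every $x\in\mathbb R^m_+$ that satisfies*

$$\mathcal R_k\Big(\sum_ix_ir_i\Big)+2\Lambda\sum_i\hat a_{ik}x_i\le b_k\qquad\text{for all }k.$$

**PROOF.** By (5.2), we have $\mathcal R_k(r_i-\tilde r_{ik})=0$ and $\mathcal R_k(\tilde r_{ik}-r_i)=2\widehat{\mathcal D}_k(Z_i)$. Subadditivity and (5.1) give

$$0\le\mathcal R_k\Big(\sum_ix_i\tilde r_{ik}\Big)-\mathcal R_k\Big(\sum_ix_ir_i\Big)\le2\Lambda\sum_i\hat a_{ik}x_i.\qquad\square$$

The inner approximation of [13, Corollary 5.1] is thus available with a single matrix of loadings. Each constraint needs only its own intercepts, and the guaranteed margin grows by at most the factor $\Lambda_N(\Delta)$.
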